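\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Me}{\mathcal{M}^\varepsilon}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\St}{\mathrm{St}_B(p,n)}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\sk}{skew}

\title{A Short Convergence Proof for Landing\\ on the Random Generalized Stiefel Manifold}
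\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimization under the constraint $X^\top BX=I_p$, with $B$ known only through samples, can be carried out without retractions by the landing method. Vary, Ablin, Gao, and Absil proved that, for a general smooth equality constraint, the method converges at the rate $\bigO(1/K)$ with exact data and $\bigO(\log K/\sqrt K)$ with noise. We derive both bounds from two estimates of a few lines each. One writes the new constraint violation as at most a convex combination, and the other completes a square. We obtain the same bounds under the same hypotheses, apart from a necessary correction to one threshold, and with a larger safe step-size. The second estimate also applies to a Lagrangian with a frozen multiplier. For compact problems, including the generalized Stiefel manifold, the multiplier therefore never has to be differentiated, and Lipschitz first derivatives suffice.
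\end{abstract}

\section{Introduction}\label{sec:intro}

Canonical correlation analysis, independent component analysis, and generalized eigenvalue computations all lead to problems of the form
\begin{equation}\label{eq:stiefel}
\min_{X\in\St} f(X)=\bE[f_\xi(X)],\qquad \St=\{X\in\bR^{n\times p}: X^\top BX=I_p\},
\end{equation}
in which the positive-definite matrix $B=\bE[B_\zeta]$ is accessible only through samples. The \emph{landing} method of \citet{Vary2024} draws independent $\xi,\zeta,\zeta'$ at each iteration and takes a step opposite to
\begin{equation}\label{eq:field}
\Lambda_{\xi,\zeta,\zeta'}(X)=2\sk\big(\nabla f_\xi(X)X^\top B_\zeta\big)B_{\zeta'}X+2\omega B_{\zeta'}X\big(X^\top B_\zeta X-I_p\big),
\end{equation}
where $\omega>0$ and $\sk(A)=(A-A^\top)/2$. On average, the first term serves to lower $f$ and the second to lower the constraint violation.

Their main result \citep[Theorems 2.8 and 2.9]{Vary2024} concerns an arbitrary smooth constraint $h(x)=0$. It bounds the squared stationarity and feasibility errors after $K$ iterations by $\bigO(1/K)$ in the deterministic case and by $\bigO(\log K/\sqrt K)$ in the stochastic case, where the noise may point in any direction. We give a short, self-contained proof of this result. After a review of earlier analyses, we proceed as follows:
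\begin{itemize}
\item In Section~\ref{sec:general} we obtain both bounds from a single inequality, see Theorem~\ref{thm:main}. Its complete proof is in Appendices~\ref{proof:safe}--\ref{proof:main}. We then show that for compact problems the same two lemmas work without any derivative of the Lagrange multiplier, see Theorem~\ref{thm:frozen}.
\item In Section~\ref{sec:stiefel} we deduce the rates for \eqref{eq:field}, for every objective with a Lipschitz gradient.
\end{itemize}

\textbf{Notation and terminology.} The Euclidean (Frobenius) inner product and norm are $\inner{\cdot}{\cdot}$ and $\|\cdot\|$, the operator norm is $\|\cdot\|_2$, and $\rD h(x)^*$ is the adjoint of the differential $\rD h(x)$. All maps are Borel measurable. A function $W$ is \emph{$L$-smooth on} a set $S$ if $\nabla W$ exists and is $L$-Lipschitz on $S$. Integrating $\nabla W$ along a segment $[x,z]\subset S$ then gives
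\begin{equation}\label{eq:descent}
W(z)\le W(x)+\inner{\nabla W(x)}{z-x}+\tfrac L2\|z-x\|^2.
\end{equation}
References to \citet{Vary2024} are to the arXiv version that incorporates their errata.

\subsection{Prior work related to the convergence of landing}

\paragraph{Smooth merit functions.}
Landing was introduced for the orthogonal group by \citet{AblinPeyre2022}. \citet{Ablin2023} analysed it on the Stiefel manifold with a smooth merit function. \citet{Vary2024} treated general constraints with the augmented Lagrangian of \citet{Fletcher1970}, as revisited by \citet{Goyens2024}. Their stochastic theorem is in turn the basis for the analysis of sketched landing \citep{GoyensMataigne2026}. \citet{Cui2026} use Fletcher's function for a related variance-reduced method, assuming Lipschitz second derivatives.

\paragraph{Other approaches.}
\citet{Schechtman2023} give a concise analysis with the non-smooth merit function $f+M\|h\|$. It requires a compact region and tangent noise, and the noise in \eqref{eq:field} is not tangent. Other works modify the iteration. \citet{GoyensFeppon2026} add a line search, \citet{Zhang2026} take a constant step along the exact gradient of the penalty, and \citet{Jiang2024} solve \eqref{eq:stiefel} by minimizing a constraint-dissolving function. For a deterministic method with tangential and normal steps, \citet{Bellavia2026} use only the Lipschitz continuity of the multiplier, which they hold fixed during each step.

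\paragraph{Comparison with the present proof.}
Table~\ref{tab:comparison} lists the differences from the original argument. The bounds to be proved are stated in terms of Fletcher's function, so Theorem~\ref{thm:main} keeps that function, together with the usual summation over steps \citep{GhadimiLan2013}. Its main saving is that the step-size safeguard and its lower bound, the longest part of the original proof, are no longer needed. They are replaced by a contraction estimate of the kind used by \citet[proof of Proposition 11]{AblinPeyre2022}; see also the safe step-size of \citet[Proposition 10]{Schechtman2023}. Lemma~\ref{lem:step} generalizes Lemma 2.7 of \citet{Vary2024}, and is shortened by the known form of the gradient of Fletcher's function \citep{Goyens2024}. Theorem~\ref{thm:frozen} combines a frozen multiplier, as in \citet{Bellavia2026}, with a proximal term suggested by Moreau envelope arguments \citep{Davis2019}. To our knowledge, its rule for refreshing the multiplier is new.

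\begin{table}[t]
\centering\small
\begin{tabular}{p{0.21\textwidth}p{0.40\textwidth}p{0.29\textwidth}}
\toprule
Task & \citet{Vary2024} & This paper\\
\midrule
Staying near the manifold & Root of a quadratic, bounded below by nested cases with a free parameter (C.2, C.3) & One convex combination\\
Decrease of the merit function & Two directional derivatives and a weighted Young inequality (C.4) & One projection and one square\\
Summation & One proof for each theorem (C.5, C.6) & One proof for both\\
Multiplier on $\St$ & Smoothness of the solution of a Lyapunov equation (D.1) & Lipschitz continuity only\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Labels in parentheses are appendices of \citet{Vary2024}.}
\label{tab:comparison}
\end{table}

\section{Convergence for General Stochastic Constraints}\label{sec:general}

Let $f:\bR^d\to\bR$ and $h:\bR^d\to\bR^q$ be continuously differentiable. The goal is to minimize $f$ over the nonempty set $\cM=\{x:h(x)=0\}$. For a fixed $\varepsilon>0$, the \emph{safe region} and the penalty are
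\[
\Me=\{x\in\bR^d:\|h(x)\|\le\varepsilon\},\qquad \cN(x)=\tfrac12\|h(x)\|^2.
\]
The definition and the four assumptions below are taken from \citet{Vary2024}.

\begin{assumption}[Regularity of the constraint]\label{ass:h}
The penalty $\cN$ is $L_\cN$-smooth on $\Me$, and there are $\bar C_h,C_h>0$ with $\bar C_h\|w\|\le\|\rD h(x)^*w\|\le C_h\|w\|$ for all $x\in\Me$ and $w\in\bR^q$.
\end{assumption}

Since $\nabla\cN=\rD h^*h$, we have $\bar C_h\|h\|\le\|\nabla\cN\|\le C_h\|h\|$ on $\Me$. We also set
\[
\lambda=(\rD h\,\rD h^*)^{-1}\rD h\,\nabla f,\qquad \grad f=\nabla f-\rD h^*\lambda,
\]
so that $\grad f$ is the orthogonal projection of $\nabla f$ onto $\ker\rD h$.

\begin{definition}[Relative ascent direction]\label{def:ascent}
A map $\Psi:\bR^d\to\bR^d$ is a relative ascent direction with parameter $\rho>0$ if
\textup{(i)} $\rD h\,\Psi=0$ on $\Me$;
\textup{(ii)} $\inner{\Psi}{\nabla f}\ge\rho\|\Psi\|^2$ on $\Me$; and
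\textup{(iii)} on $\cM$, the product $\inner{\Psi}{\nabla f}$ vanishes exactly where $\grad f$ does.
\end{definition}

Fix such a map $\Psi$ and $\omega>0$. The landing field is $\Lambda=\Psi+\omega\nabla\cN$. Its first term lies in $\ker\rD h$ and its second term is orthogonal to that space. Hence, on $\Me$,
\begin{equation}\label{eq:orth}
\inner{\grad f}{\Lambda}=\inner{\nabla f}{\Psi},\qquad
\inner{\nabla\cN}{\Lambda}=\omega\|\nabla\cN\|^2,\qquad
\|\Lambda\|^2=\|\Psi\|^2+\omega^2\|\nabla\cN\|^2.
\end{equation}
Given $x^0\in\Me$, deterministic step-sizes $\eta_k>0$, and i.i.d.\ random variables $\Xi^k$, the iteration is
\begin{equation}\label{eq:iteration}
x^{k+1}=x^k-\eta_k\big[\Lambda(x^k)+\tilde E(x^k,\Xi^k)\big].
\end{equation}
We measure progress by the residual $\cR=\|\Psi\|^2+\|h\|^2$. Condition (iii) serves only to identify the zeros of $\cR$ with the critical points.

\begin{assumption}[Noise]\label{ass:noise}
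For every $x\in\Me$, $\bE[\tilde E(x,\Xi)]=0$ and $\bE\|\tilde E(x,\Xi)\|^2\le\gamma^2$.
\end{assumption}

The deterministic method is the case $\tilde E=0$, $\gamma=0$. The next assumption is needed only there.

\begin{assumption}[Bounded direction]\label{ass:psi}
There is $C_\Psi>0$ with $\|\Psi\|\le C_\Psi$ on $\Me$.
\end{assumption}

\subsection{Two one-step estimates}

The first estimate keeps deterministic steps in the safe region.

\begin{lemma}[Invariance of the safe region]\label{lem:safe}
Under Assumptions~\ref{ass:h} and~\ref{ass:psi}, if $x\in\Me$, then $x-t\Lambda(x)\in\Me$ for
\[
0\le t\le\bar\eta:=\min\Big\{\frac1{\omega L_\cN},\ \frac{\omega\bar C_h^2\varepsilon^2}{L_\cN C_\Psi^2}\Big\}.
\]
\end{lemma}

The proof is in Appendix~\ref{proof:safe}. The second estimate applies to any smooth function whose gradient has a suitable form at the current point. It involves the thresholds
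\begin{equation}\label{eq:thresholds}
\beta_\star(C)=\frac1\omega\Big(\frac{\rho}{4\bar C_h^2}+\frac{\omega C}{2\bar C_h}+\frac{C^2}{4\rho\bar C_h^2}\Big),\qquad
\eta_\star(L)=\frac{\rho}{2L}\min\big\{1,(\omega C_h)^{-2}\big\}.
\end{equation}

\begin{lemma}[Decrease in one step]\label{lem:step}
Under Assumption~\ref{ass:h}, let $W$ be $L$-smooth on $\Me$. Suppose that, at some $x\in\Me$,
\begin{equation}\label{eq:shape}
\nabla W(x)=\grad f(x)+2\beta\nabla\cN(x)+r,\qquad \|r\|\le C\|h(x)\|,
\end{equation}
with $C\ge0$ and $\beta\ge\beta_\star(C)$. Let $x^+=x-\eta(\Lambda(x)+E)$, where $0<\eta\le\eta_\star(L)$, $\bE[E]=0$, and $\bE\|E\|^2\le\gamma^2$. If $[x,x^+]\subset\Me$ almost surely, then
\[
\bE[W(x^+)]\le W(x)-\frac{\rho\eta}{4}\cR(x)+\frac{L\gamma^2\eta^2}{2}.
\]
\end{lemma}

The proof is in Appendix~\ref{proof:step}.

\subsection{Deterministic and stochastic cases}

The convergence bounds are expressed through Fletcher's augmented Lagrangian
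\[
\cL(x)=f(x)-\inner{h(x)}{\lambda(x)}+\beta\|h(x)\|^2.
\]

\begin{assumption}[Regularity of Fletcher's function]\label{ass:fletcher}
On $\Me$, the multiplier $\lambda$ is differentiable with $\|\rD\lambda\|_2\le C_\lambda$, and $\cL$ is $L_\cL$-smooth and bounded below by $\cL^*$.
\end{assumption}

In \citet{Vary2024}, these three constants are introduced in Assumption 2.3, Proposition 2.4, and the statements of the theorems, respectively.

\begin{theorem}[Convergence of landing]\label{thm:main}
Let Assumptions~\ref{ass:h}, \ref{ass:noise}, and~\ref{ass:fletcher} hold, with $\beta\ge\beta_\star(C_\lambda)$ and $\eta_k\le\eta_\star(L_\cL)$ for all $k$. If the segments $[x^k,x^{k+1}]$ lie in $\Me$ almost surely, then for every $K\ge1$,
\begin{equation}\label{eq:master}
\sum_{k=0}^K\eta_k\,\bE[\cR(x^k)]\le\frac4\rho\big(\cL(x^0)-\cL^*\big)+\frac{2L_\cL\gamma^2}{\rho}\sum_{k=0}^K\eta_k^2.
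\end{equation}
In particular:

\textup{(a)} In the deterministic case, with Assumption~\ref{ass:psi} and $\eta_k=\eta\le\min\{\eta_\star(L_\cL),\bar\eta\}$, the condition on the segments holds automatically, and
\[
\frac1K\sum_{k=0}^K\big(\|\Psi(x^k)\|^2+\|h(x^k)\|^2\big)\le4\,\frac{\cL(x^0)-\cL^*}{\eta\rho K}.
\]

\textup{(b)} In the stochastic case, with $\eta_k=\eta_0(1+k)^{-1/2}$,
\[
\min_{k\le K}\bE\big[\|\Psi(x^k)\|^2+\|h(x^k)\|^2\big]\le4\,\frac{\cL(x^0)-\cL^*}{\rho\eta_0\sqrt K}+\frac{2\eta_0\gamma^2L_\cL(1+\log(K+1))}{\rho\sqrt K}.
\]
\end{theorem}

The proof is in Appendix~\ref{proof:main}. Keeping one of the two terms on the left of (a) and (b) gives Theorems 2.8 and 2.9 of \citet{Vary2024}. Two details of this comparison need comment.

First, their deterministic theorem has in place of $\bar\eta$ a minimum $\underline\eta$ of four quantities, the first of which is
\[
\frac{\omega\bar C_h^2\alpha^2\varepsilon^2}{L_\cN(C_\Psi^2+\omega^2C_h^2\varepsilon^2)},\qquad 0<\alpha<1.
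\]
Deleting each summand of the denominator in turn shows that this is smaller than both entries of $\bar\eta$. Thus $\underline\eta<\bar\eta$, and all their step-sizes are covered.

Second, their Lemma 2.7 states the threshold $\beta_\star(C_\lambda)$ with $C_h$ in place of $\bar C_h$. This has to be corrected, since both theorems can fail with the printed threshold; see Appendix~\ref{app:threshold}.

\subsection{Compact case without derivatives of the multiplier}

Assumption~\ref{ass:fletcher} is the costly one to verify. The function $\cL$ already contains $\nabla f$ and $\rD h$, so its smoothness is normally deduced from Lipschitz second derivatives. It can fail under the hypothesis that $\nabla f$ is merely Lipschitz. For $h(x)=\|x\|^2-1$ and $f(x)=\frac12\max(x_1-\frac12,0)^2$ on $\bR^2$, the multiplier $\lambda(x)=x_1\max(x_1-\frac12,0)/(2\|x\|^2)$ is not differentiable on the line $x_1=\frac12$. On a compact region this verification can be skipped.

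\begin{theorem}[Convergence with Lipschitz first derivatives]\label{thm:frozen}
Suppose that $\Me$ is compact and that, on $\Me$, $\nabla f$ is $L_f$-Lipschitz and $\rD h$ is surjective and $L_h$-Lipschitz. Then Assumptions~\ref{ass:h} and~\ref{ass:psi} hold, and $\lambda$ is $\ell$-Lipschitz on $\Me$ for some $\ell$. Theorem~\ref{thm:main} is valid without Assumption~\ref{ass:fletcher}, with its constants redefined as
\[
C_\lambda=(C_h+2)\ell,\qquad
L_\cL=L_f+L_h\max_{\Me}\|\lambda\|+2\beta L_\cN+2\ell,\qquad
\cL^*=\min_{\Me}\cL-\frac{\ell\varepsilon^2}{4}.
\]
\end{theorem}

The proof, in Appendix~\ref{proof:frozen}, applies Lemma~\ref{lem:step} to
\begin{equation}\label{eq:frozen}
W_y(x)=f(x)-\inner{h(x)}{\lambda(y)}+\beta\|h(x)\|^2+\ell\|x-y\|^2,
\end{equation}
where the multiplier is frozen at an earlier iterate $y$. As long as $\|x-y\|\le\|h(x)\|$, the gradient of $W_y$ has the form \eqref{eq:shape}. Once $\|x-y\|>\|h(x)\|$, the last term is large enough to pay for moving $y$ to $x$. The point $y$ belongs to the analysis only, and the iteration is unchanged.

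\section{Convergence on the Generalized Stiefel Manifold}\label{sec:stiefel}

We return to \eqref{eq:stiefel}. Let $h(X)=X^\top BX-I_p$, viewed as a map into the symmetric $p\times p$ matrices, and let $0<\varepsilon<1$. Put $a=(1-\varepsilon)/\|B^{-1}\|_2$ and $b=(1+\varepsilon)\|B\|_2$.

\begin{proposition}[Constants for the generalized Stiefel manifold]\label{prop:stiefel}
If $f$ is $L_f$-smooth, the hypotheses of Theorem~\ref{thm:frozen} hold, with $\bar C_h=2\sqrt a$ and $C_h=2\sqrt b$. The map
\[
\Psi_B(X)=2\sk\big(\nabla f(X)X^\top B\big)BX
\]
is a relative ascent direction with $\rho=1/(2b)$, and $\|\Psi_B\|\ge a\|\grad f\|$ on $\Me$.
\end{proposition}

The proof is in Appendix~\ref{proof:stiefel}. The mean of \eqref{eq:field} is $\Psi_B+\omega\nabla\cN$, which leads to the following rates.

\begin{corollary}[Convergence of the generalized Stiefel landing]\label{cor:stiefel}
Let $f$ be $L_f$-smooth, $\omega>0$, and $X^0\in\Me$. For all sufficiently small $\eta_0>0$:

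\textup{(a)} The deterministic iteration with $\Psi=\Psi_B$ and $\eta_k=\eta_0$ satisfies
\[
\frac1K\sum_{k=0}^K\big(\|\grad f(X^k)\|^2+\|h(X^k)\|^2\big)=\bigO(1/K).
\]

\textup{(b)} Suppose that $\nabla f_\xi$ is unbiased with bounded variance on $\Me$ and that $\bE\|B_\zeta\|^2<\infty$. Use the field \eqref{eq:field} with $\eta_k=\eta_0(1+k)^{-1/2}$. If the segments $[X^k,X^{k+1}]$ lie in $\Me$ almost surely, then
\[
\min_{k\le K}\bE\big[\|\grad f(X^k)\|^2+\|h(X^k)\|^2\big]=\bigO(\log K/\sqrt K).
\]
\end{corollary}

The proof is in Appendix~\ref{proof:cor}.

\section{Conclusion}

The deterministic and stochastic convergence theorems for landing follow from two applications of the quadratic bound \eqref{eq:descent}, one to the penalty and one to a merit function. On a compact safe region, freezing the multiplier removes the need to prove that Fletcher's function is smooth. As in \citet{Vary2024}, the stochastic statements assume that the steps stay in the safe region, and we have not removed that hypothesis.

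\appendix

\section{Proofs for Section~\ref{sec:general}}

Functions written without an argument are evaluated at $x$.

\subsection{Proof of Lemma~\ref{lem:safe}}\label{proof:safe}
\begin{proof}
At any $z\in\cM$ we have $\nabla\cN(z+v)=\rD h(z)^*\rD h(z)v+o(\|v\|)$, so $L_\cN\ge\bar C_h^2$.

Let $t\in[0,\bar\eta]$ be maximal such that $[x,x-t\Lambda]$ lies in the closed set $\Me$. Then $t>0$, because either $\|h\|<\varepsilon$ or the slope $-\omega\|\nabla\cN\|^2$ of $\cN$ along $-\Lambda$ is negative. Suppose that $t<\bar\eta$ and put $s=t\omega\bar C_h^2$. Then $0<s\le t\omega L_\cN<1$ and $t^2L_\cN C_\Psi^2<s\varepsilon^2$. By \eqref{eq:descent} and \eqref{eq:orth},
\[
\|h(x-t\Lambda)\|^2\le\|h\|^2-t\omega(2-t\omega L_\cN)\|\nabla\cN\|^2+t^2L_\cN\|\Psi\|^2<(1-s)\|h\|^2+s\varepsilon^2\le\varepsilon^2.
\]
By continuity the segment extends further inside $\Me$, which contradicts the choice of $t$.
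\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{proof:step}
\begin{proof}
Write $P=\|\Psi\|$, $H=\|h\|$, and $G=\|\nabla\cN\|$. Since $G\ge\bar C_hH$, the condition $\beta\ge\beta_\star(C)$ gives, term by term, $2\beta\omega G^2\ge\frac\rho2H^2+\omega CHG+\frac{C^2}{2\rho}H^2$. By \eqref{eq:shape}, \eqref{eq:orth}, and Definition~\ref{def:ascent}(ii),
\[
\inner{\nabla W}{\Lambda}\ge\rho P^2+2\beta\omega G^2-CH(P+\omega G)\ge\frac\rho2(P^2+H^2)+\frac{(\rho P-CH)^2}{2\rho}\ge\frac\rho2\cR.
\]
Since $\|\Lambda\|^2\le P^2+\omega^2C_h^2H^2$, the condition $\eta\le\eta_\star(L)$ gives $L\eta\|\Lambda\|^2\le\frac\rho2\cR$. The claim follows on inserting both bounds into the expectation of \eqref{eq:descent},
\[
\bE[W(x^+)]\le W-\eta\inner{\nabla W}{\Lambda}+\frac{L\eta^2}{2}\big(\|\Lambda\|^2+\gamma^2\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}
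\begin{proof}
By the product rule, $\nabla\cL=\grad f+2\beta\nabla\cN-\rD\lambda^*h$. So $W=\cL$ satisfies \eqref{eq:shape} throughout $\Me$ with $C=C_\lambda$. Apply Lemma~\ref{lem:step} at $x^k$, conditionally on $\Xi^0,\dots,\Xi^{k-1}$, and take expectations:
\begin{equation}\label{eq:recursion}
\bE[\cL(x^{k+1})]+\frac{\rho\eta_k}{4}\bE[\cR(x^k)]\le\bE[\cL(x^k)]+\frac{L_\cL\gamma^2\eta_k^2}{2}.
\end{equation}
As $\cL\ge\cL^*$, all terms are finite by induction, and summing over $k=0,\dots,K$ gives \eqref{eq:master}.

For (a), Lemma~\ref{lem:safe} and induction keep all segments in $\Me$, and we set $\gamma=0$ in \eqref{eq:master}. For (b), use $\sum_{k\le K}\eta_k\ge\eta_0\sqrt K$ and $\sum_{k\le K}\eta_k^2\le\eta_0^2(1+\log(K+1))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frozen}}\label{proof:frozen}
\begin{proof}
On the compact set $\Me$, the singular values of $\rD h$ are bounded above and away from zero, the $C^1$ map $h$ is Lipschitz, and $\|\Psi\|\le\|\nabla f\|/\rho$ is bounded. The identity $A^{-1}-\tilde A^{-1}=A^{-1}(\tilde A-A)\tilde A^{-1}$ shows that $(\rD h\,\rD h^*)^{-1}$ is Lipschitz. Hence $\nabla\cN$ and $\lambda$ are Lipschitz, being products of bounded Lipschitz maps. This proves the first assertion.

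For $y\in\Me$, the function $W_y$ in \eqref{eq:frozen} is $L_\cL$-smooth on $\Me$, with the redefined constant. For $x\in\Me$ we have $W_x(x)=\cL(x)$ and
\begin{equation}\label{eq:reset}
W_y(x)-W_x(x)=\inner{h(x)}{\lambda(x)-\lambda(y)}+\ell\|x-y\|^2\ge\ell\|x-y\|\big(\|x-y\|-\|h(x)\|\big).
\end{equation}
The right-hand side is at least $-\ell\varepsilon^2/4$, so $W_y\ge\cL^*$ on $\Me$. Define $y^0=x^0$ and
\[
y^{k+1}=\begin{cases}y^k&\text{if }\|x^{k+1}-y^k\|\le\|h(x^{k+1})\|,\\ x^{k+1}&\text{otherwise.}\end{cases}
\]
Then $\|x^k-y^k\|\le\|h(x^k)\|$ for all $k$. Therefore $W_{y^k}$ satisfies \eqref{eq:shape} at $x^k$, with
\[
r=\rD h(x^k)^*\big(\lambda(x^k)-\lambda(y^k)\big)+2\ell(x^k-y^k),\qquad\|r\|\le(C_h+2)\ell\,\|h(x^k)\|.
\]
Moreover, \eqref{eq:reset} gives $W_{y^{k+1}}(x^{k+1})\le W_{y^k}(x^{k+1})$. Since $y^k$ is determined by $\Xi^0,\dots,\Xi^{k-1}$, Lemma~\ref{lem:step} applies conditionally to $W_{y^k}$. It yields \eqref{eq:recursion} with $W_{y^j}(x^j)$ in place of $\cL(x^j)$ for $j=k,k+1$. As $W_{y^0}(x^0)=\cL(x^0)$, the rest of Appendix~\ref{proof:main} applies unchanged.
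\end{proof}

\section{Proofs for Section~\ref{sec:stiefel}}

\subsection{Proof of Proposition~\ref{prop:stiefel}}\label{proof:stiefel}
\begin{proof}
On $\Me$ we have $(1-\varepsilon)I_p\preceq X^\top BX\preceq(1+\varepsilon)I_p$, so this closed set is bounded. Put $Y=BX$. From $B/\|B^{-1}\|_2\preceq B^2\preceq\|B\|_2B$ we get $aI_p\preceq Y^\top Y\preceq bI_p$. The differential $\rD h(X)[V]=Y^\top V+V^\top Y$ is linear in $X$, hence Lipschitz. Its adjoint is $S\mapsto2YS$, which gives surjectivity and the values of $\bar C_h$ and $C_h$.

Let $\Omega=\sk(\nabla f\,Y^\top)$, so that $\Psi_B=2\Omega Y$. The matrix $Y^\top\Psi_B$ is skew-symmetric, which is (i). Next, $\inner{\Psi_B}{\nabla f}=2\|\Omega\|^2\ge\|\Psi_B\|^2/(2b)$, which is (ii). Finally, let $g=\grad f=\nabla f-2Y\lambda$. Since $\lambda$ is symmetric, $\Omega=\sk(gY^\top)$. Since $Y^\top g$ is skew-symmetric,
\[
\inner{\Psi_B}{g}=\inner{\Psi_B}{\nabla f}=2\|\Omega\|^2=\|gY^\top\|^2+\|Y^\top g\|^2\ge a\|g\|^2.
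\]
This gives (iii) and, by the Cauchy--Schwarz inequality, $\|\Psi_B\|\ge a\|g\|$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:stiefel}}\label{proof:cor}
\begin{proof}
Each entry of \eqref{eq:field} is a finite sum of products containing at most one entry from each of the independent matrices $\nabla f_\xi(X)$, $B_\zeta$, and $B_{\zeta'}$, with coefficients polynomial in $X$. The first and second moments of each product factorize. Thus the field has mean $\Psi_B+\omega\nabla\cN$, and its second moment is bounded on the compact set $\Me$. This verifies Assumption~\ref{ass:noise}. Both rates now follow from Theorem~\ref{thm:frozen} and Proposition~\ref{prop:stiefel}.
\end{proof}

\section{Correction to the Threshold for $\beta$}\label{app:threshold}

Appendix C.4 of \citet{Vary2024} bounds $\|\nabla\cN\|^2$ from below by $C_h^2\|h\|^2$, whereas the assumptions give only $\bar C_h^2\|h\|^2$. The following example shows that the resulting threshold is too small.

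On $\bR^3$ take $f=0$, $\Psi=0$, $h(x)=(x_1,5x_2)$, $\rho=\omega=\varepsilon=1$, $x^0=(1,0,0)$, and $\tilde E=0$. Then $\bar C_h=1$, $C_h=5$, and $C_\lambda=0$. The printed threshold allows $\beta=1/100$, for which $\cL(x^0)-\min_{\Me}\cL=1/100$.

Take either $\eta_k=1/(2K)$, or $\eta_k=\eta_0(1+k)^{-1/2}$ with $\eta_0=1/(4\sqrt K)$. Both choices are admissible for large $K$, and both satisfy $\sum_{j<K}\eta_j\le\frac12$. Hence
\[
\|h(x^k)\|^2=\prod_{j<k}(1-\eta_j)^2\ge\frac14\qquad\text{for all }k\le K.
\]
The deterministic bound, however, equals $0.08$, and the stochastic bound tends to $0.16$ as $K\to\infty$ for any fixed $\gamma$. Both are violated. With $\bar C_h$ in the threshold, as in \eqref{eq:thresholds}, both hold by Theorem~\ref{thm:main}.

\end{document}
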